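\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sending a Gaussian Difference Over a MAC with a Random Arithmetic Progression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters with equal power observe positively correlated Gaussian sources of equal variance. A receiver estimates the difference of the sources over a Gaussian multiple access channel (MAC), with one channel use per sample. Soundararajan and Vishwanath showed that when the signal to noise ratio exceeds $1/2$, lattice codes of growing dimension approach twice a lower bound on the mean squared error. This paper gives a short, self-contained proof of their theorem. The codebook consists of consecutive multiples of one random point on a torus, and its error probability is bounded by Chebyshev's inequality and a union bound. No theorem on the existence of good lattices is used. Drawing the point from a fine grid gives the result for the original modulo-lattice scheme.
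\end{abstract}

\section{Introduction}
We study the transmission of the difference of two correlated Gaussian sources over an additive Gaussian MAC. Each transmitter sees one source and has power $P$, and the noise has variance $N$. In \cite{SV}, Soundararajan and Vishwanath derive a lower bound on the distortion and show that a lattice scheme comes within a factor of two of it, or one bit, whenever $P/N>1/2$. Their scheme adapts that of Nazer and Gastpar \cite{NG} for independent sources, which builds on the modulo-lattice modulation of Kochman and Zamir \cite{KZ}. The difficult part of the proof is imported from \cite{ELZ,EZ,Pol}. One needs a lattice that is good for quantization and that also corrects a noise made partly of its own quantization error.

The simplest self-contained route to such lattices that we know is that of Ordentlich and Erez \cite{OE}. They lift random linear codes to $\R^n$, prove goodness for quantization, prove goodness for coding, and show that noise containing Voronoi dithers rarely exceeds its average power by much. Ordentlich \cite{Ord} bounds the second moment and the Gaussian error probability of a random lattice using first moments and Jensen's inequality. In another direction, Lim \emph{et al.}\ \cite{Lim}, following Padakandla and Pradhan, let each transmitter search a shared linear code for a typical word. They handle the dependence between the chosen words and the code with a Markov lemma, and reach Gaussian channels by a quantization argument.

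We keep the dithers and scalings of \cite{EZ,KZ,NG,SV}, and our transmitters search a list as in \cite{Lim}. We change the codebook to an arithmetic progression $0,A,\dots,(M-1)A$ on a torus. After a random shift its terms are exactly uniform and pairwise independent, a classical fact \cite{Joffe,CG}. It also has fewer than $2M$ differences, which is all the additive structure that the receiver needs. The paper makes the following contributions.
\begin{enumerate}
\item For $P/N>1/2$ we prove from first principles that the distortion of \cite{SV} is approached at large block length. The only volume computed is the ratio of two concentric balls. Finite fields, Voronoi cells and goodness properties do not appear in this proof. Each transmitter has on average only $n^{1/3}$ usable words at block length $n$, so a union bound over all pairs of them disposes of the dependence between noise and codebook.
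\item We show that the same proof covers the modulo-lattice scheme of \cite{SV}, at the price of counting grid points in a ball. The restriction in \cite{SV} that $P$ be at most the source variance is not needed.
\item We complete the theorem with a brief proof of the lower bound. It applies the argument of \cite{NG} conditionally on the side information used in \cite{Wag,SV}, and needs no auxiliary parallel channel.
\end{enumerate}

Section \ref{sec:model} gives the model and states the theorem. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:uncoded} records the comparison with uncoded transmission. Section \ref{sec:ap} contains the coding scheme and its analysis, Section \ref{sec:lattice} puts it in lattice form, and Section \ref{sec:conc} concludes.

\section{System Model and Notation}\label{sec:model}
All signals are vectors in $\R^n$, with Euclidean norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The volume of a set $B$ is $|B|$, and logarithms are to base $2$.

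The coordinate pairs of the sources $(S_1,S_2)$ are i.i.d.\ and jointly Gaussian, with mean zero, variances $\sigma^2$ and correlation $0<\rho<1$. The difference $S_3=S_1-S_2$ has variance
\[
v=2\sigma^2(1-\rho)
\]
per coordinate. Transmitter $k$ sends a function $X_k$ of $S_k$ with $\E\|X_k\|^2\le nP$. The receiver observes
\[
Y=X_1+X_2+Z,
\]
where $Z\sim\mathcal N(0,N\mathbf I)$ is independent of the sources, and forms an estimate $\hat S_3$. The distortion is $D=\frac1n\E\|S_3-\hat S_3\|^2$. The terminals may share dithers that are independent of the sources and the noise. Set
\[
D_{bound}=\frac{v}{1+\frac{2P}{N}},\qquad
D_{lattice}=\frac{v}{\frac12+\frac PN}=2D_{bound}.
\]

\noindent\textbf{Theorem} (Soundararajan and Vishwanath \cite{SV})\textbf{.}
\emph{Every code has $D\ge D_{bound}$. If $P/N>1/2$, then for every $\epsilon>0$ and all large $n$ there is a code with $D\le D_{lattice}+\epsilon$. It can be taken to be a dithered modulo-lattice code.}

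\section{Lower Bound on Distortion}\label{sec:lower}
Write $S_k=\sqrt\rho\,S+V_k$, where $S,V_1,V_2$ are independent white Gaussian vectors with variances $\sigma^2,v/2,v/2$. Then $S_3=V_1-V_2$ is independent of $S$. Given $S$, the vectors $X_1,X_2,Z$ are independent, so their conditional variances add:
\[
\E\|Y-\E[Y|S]\|^2\le n(2P+N).
\]
A vector with mean squared norm at most $nt$ has differential entropy at most $\frac n2\log(2\pi et)$. Applying this to $S_3-\hat S_3$ and to $Y-\E[Y|S]$ gives
\[
\frac n2\log\frac vD
\le h(S_3)-h(S_3|S,Y)
= I(S_3;Y|S)
\le h(Y|S)-h(Z)
\le\frac n2\log\Big(1+\frac{2P}N\Big).
\]
Hence $D\ge D_{bound}$. If the code uses dithers, we condition on them together with $S$.

\section{Uncoded Transmission}\label{sec:uncoded}
Sending $S_1$ and $-S_2$, each scaled by $\sqrt{P/\sigma^2}$, presents $S_3$ to the receiver at signal to noise ratio $2(1-\rho)P/N$. The best estimate then has distortion
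\[
\frac{v}{1+2(1-\rho)P/N}.
\]
This exceeds $D_{lattice}$ exactly when $(2\rho-1)P/N>1/2$. The improvement over uncoded transmission announced in \cite{SV} should be read with this condition.

\section{Arithmetic Progression Coding Scheme}\label{sec:ap}
Assume $P/N>1/2$ and put
\[
\alpha=\frac{2P}{2P+N},\qquad c=1-\alpha,\qquad
\nu=\alpha^2N+2c^2P=\frac{2PN}{2P+N}.
\]
The assumption says precisely that $\nu<P$. Fix $Q$ and $R$ with $\nu<Q<R<P$, and define $\gamma>0$ and $\beta$ by
\[
\gamma^2v+\nu=Q,\qquad \beta=\gamma v/Q.
\]
The constants in $O(\cdot)$ below depend only on $v,P,N,Q,R$.

Let $B$ and $B'$ be the open balls about the origin with radii $\sqrt{nP}$ and $\sqrt{nR}$, and let $K=n^{1/3}$. Given an integer $M$, define $L$ and $p$ by
\[
p=\frac{|B|}{L^n}=\frac KM.
\]
Take $M$ large enough that the cube $[-L/2,L/2)^n$ contains $B$. We write $[x]$ for the point of this cube congruent to $x$ modulo $L\Z^n$. Draw $A,U_1,U_2$ uniformly from the cube, independently of each other and of the sources and noise.

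\emph{The code.} To \emph{select} from a list of vectors is to take its shortest entry, the first one in case of a tie. If no entry lies in $B$, we call this a \emph{miss} and take $0$ instead. Transmitter $k$ selects $F_k$ from the list
\[
F_{k,j}=[\gamma S_k+U_k-jA],\qquad 0\le j<M.
\]
The inputs are $X_1=F_1$ and $X_2=-F_2$, so $\|X_k\|^2\le nP$ always. The receiver selects $\hat W$ from the list
\[
[\alpha Y-U_1+U_2+\ell A],\qquad |\ell|<M,
\]
and outputs $\hat S_3=\beta\hat W$.

The vector that the receiver is looking for is
\[
W=G-c(F_1-F_2),\qquad\text{where } G=\gamma S_3+\alpha Z.
\]
Indeed, $\alpha Y=W+F_1-F_2-\gamma S_3$. If $F_1=F_{1,i}$ and $F_2=F_{2,j}$, it follows that
\begin{equation}\label{eq:cong}
[\alpha Y-U_1+U_2+\ell A]=[W+mA],\qquad m=\ell-(i-j).
\end{equation}
Here $|m|<2M$, and the value $m=0$ occurs in the receiver's list.

The analysis rests on two facts.
\begin{itemize}
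\item[(a)] For fixed $i,j$, the five vectors $F_{1,i},F_{2,j},A,S_3,Z$ are independent, and the first two are uniform on the cube. This holds because, given $A$, the sources and the noise, the first two are fixed translates of $U_1$ and $U_2$ modulo $L\Z^n$.
\item[(b)] For fixed $x\in\R^n$ and an integer $m\ne0$, the vector $[x+mA]$ is uniform on the cube. It therefore lies in $B$ with probability $p$, and in $B'$ with probability $p(R/P)^{n/2}$.
\end{itemize}

\emph{The transmitters rarely miss.} Let $H$ count the indices $j$ with $F_{k,j}\in B$. Since $F_{k,j}=[F_{k,i}+(i-j)A]$, facts (a) and (b) show that these $M$ events have probability $p$ and are pairwise independent. Thus $\E H=K$ and $\Var H\le K$. By Chebyshev's inequality, each transmitter misses with probability at most $1/K$.

\emph{The receiver usually finds $W$.} Put $W_{ij}=G-c(F_{1,i}-F_{2,j})$. Call a pair $(i,j)$ \emph{usable} if $F_{1,i}$ and $F_{2,j}$ both lie in $B$. Call a usable pair \emph{bad} if
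\begin{equation}\label{eq:bad}
W_{ij}\notin B'\qquad\text{or}\qquad [W_{ij}+mA]\in B'\ \text{ for some }0<|m|<2M.
\end{equation}
Let $\mathcal E$ be the event that a transmitter misses or some pair is bad. Outside $\mathcal E$, equation \eqref{eq:cong} shows that $W$ is the only vector of the receiver's list in $B'$, so $\hat W=W$.

Fix $(i,j)$ and condition on its being usable, an event of probability $p^2$. The five vectors in (a) remain independent. Now $F=F_{1,i}$ and $F'=F_{2,j}$ are uniform on $B$, so each has mean zero and covariance $s\mathbf I$ for some $s\le P$. Expanding the square,
\[
\|W_{ij}\|^2\le\|G\|^2+2c^2nP-2c\langle G,F-F'\rangle-2c^2\langle F,F'\rangle.
\]
The vector $G$ is white Gaussian with variance $g=\gamma^2v+\alpha^2N$, so the right side has mean $nQ$. Its variance is $O(n)$, because $\|G\|^2$ and the two inner products have variances $2ng^2$, $2ngs$ and $ns^2$. As $Q<R$, Chebyshev's inequality gives conditional probability $O(1/n)$ for the first event in \eqref{eq:bad}. Since $A$ is independent of $W_{ij}$, fact (b) gives conditional probability at most $4Mp(R/P)^{n/2}$ for the second. Summing over all $M^2$ pairs and using $Mp=K$, we get
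\begin{equation}\label{eq:error}
\Pr(\mathcal E)\le\frac2K+K^2\Big(O(1/n)+4K(R/P)^{n/2}\Big)=O(n^{-1/3}).
\end{equation}

\emph{The distortion.} Fix a value of $A$ for which the conditional probability of $\mathcal E$ obeys \eqref{eq:error}. Then $F_1$ and $F_2$ are obtained by applying one and the same function to $F_{1,0}$ and $F_{2,0}$. They are therefore i.i.d.\ and independent of $(S_3,Z)$, and $\E\|F_1-F_2\|^2\le2nP$. The three terms of
\[
S_3-\beta W=(1-\beta\gamma)S_3-\beta\alpha Z+\beta c(F_1-F_2)
\]
are independent with mean zero. Since $1-\beta\gamma=\nu/Q$ and $\beta^2=(Q-\nu)v/Q^2$,
\begin{equation}\label{eq:ideal}
\frac1n\E\|S_3-\beta W\|^2\le(1-\beta\gamma)^2v+\beta^2\nu=\frac{v\nu}Q.
\end{equation}
Outside $\mathcal E$ we have $\hat S_3=\beta W$. In every case $\|S_3-\hat S_3\|\le\|S_3\|+\beta\sqrt{nP}$, which has fourth moment $O(n^2)$. The Cauchy--Schwarz inequality now yields
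\begin{equation}\label{eq:final}
D\le\frac{v\nu}Q+\frac1n\sqrt{\Pr(\mathcal E)\,\E\|S_3-\hat S_3\|^4}
=\frac{v\nu}Q+O(n^{-1/6}).
\end{equation}
Finally, $v\nu/P=D_{lattice}$. Taking $Q$ close to $P$ and then $n$ large gives $D\le D_{lattice}+\epsilon$. The power constraint holds for all values of the dithers, so they too may be fixed without increasing $D$, which makes the code deterministic. This establishes the gap
\[
\log\frac{D_{lattice}}{D_{bound}}=1.
\]

\section{Lattice Coding Scheme}\label{sec:lattice}
Only the last sentence of the theorem remains. To prove it we make the progression periodic. Fix $n\ge2$ and let $M$ be a large prime. Since $L$ is proportional to $M^{1/n}$, the spacing $\delta=L/M$ tends to zero as $M$ grows. Draw $A$ uniformly from $\delta\{0,\dots,M-1\}^n$ instead of from the cube, and put
\[
\Lambda=\Z A+L\Z^n.
\]
This group lies between $L\Z^n$ and $\delta\Z^n$, so it is a lattice. The ensemble is familiar from proofs of the Minkowski--Hlawka theorem \cite{Rog,Loe}. Write $x\bmod\Lambda$ for the shortest vector in $x+\Lambda$, which is unique for almost every $x$. Because $MA\in L\Z^n$, and $[x]$ is a shortest vector in $x+L\Z^n$, the code of Section \ref{sec:ap} becomes
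\begin{equation}\label{eq:mlm}
\begin{aligned}
X_1&=(\gamma S_1+U_1)\bmod\Lambda,\qquad X_2=(-\gamma S_2-U_2)\bmod\Lambda,\\
\hat S_3&=\beta\big((\alpha Y-U_1+U_2)\bmod\Lambda\big),
\end{aligned}
\end{equation}
except that a miss is replaced by $0$. The dithers are uniform modulo $\Lambda$, so \eqref{eq:mlm} is the scheme of \cite{SV} up to the sign of $U_1$.

Fact (a) does not depend on the law of $A$. For fact (b), let $C$ be $B$ or $B'$, with radius $r$. If $M$ does not divide $m$, then $mA$ is uniform on the $M^n$ points of $\delta\Z^n/L\Z^n$. Cubes of side $\delta$ centered at the points of $C\cap(x+\delta\Z^n)$ do not overlap and lie in the ball of radius $r+\delta\sqrt n$. Hence, for $M$ large and all $x$,
\[
\Pr([x+mA]\in C)\le\Big(1+\frac{\delta\sqrt n}r\Big)^n\frac{|C|}{L^n}
\le\Big(1+\frac1K\Big)\frac{|C|}{L^n}.
\]
This gives $\Var H\le K+(1+1/K)K^2-K^2=2K$. Multiples $m$ of $M$ merely repeat the entry $[W]$ in the receiver's list, so we omit them from \eqref{eq:bad}. The bound \eqref{eq:error} then at most doubles, and \eqref{eq:final} follows as before for a fixed $A$, that is, for a fixed lattice.

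Lastly, with the dithers kept random, the replacement by $0$ can be dropped by a standard covering argument (see \cite{GMR}). For large $n$ a transmitter misses with probability less than $1/2$, so the image of $B$ fills more than half of $\R^n/\Lambda$ and meets each of its own translates. Thus $\R^n=B-B+\Lambda$, and $\|x\bmod\Lambda\|\le2\sqrt{nP}$ for every $x$. Using \eqref{eq:mlm} as written changes nothing outside $\mathcal E$. It keeps $\|\hat W\|\le2\sqrt{nP}$ and uses power at most $P(1+3\Pr(\mathcal E))=P+o(1)$, so the bounds \eqref{eq:ideal} and \eqref{eq:final} change by $o(1)$. Designing the code for a power slightly below $P$ restores the constraint. Since $D_{lattice}$ is continuous in $P$, the theorem follows.

\section{Conclusion}\label{sec:conc}
For $P/N>1/2$, the one bit gap of \cite{SV} follows from two properties of a randomly shifted arithmetic progression. Pairwise independence lets each transmitter find a word within its power budget, and the small difference set lets the receiver undo both choices at once. Closure under addition is not needed for the distortion bound, and it can be restored without asymptotic loss.

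\end{document}
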